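# The exact scope of the generalized strong Fitzpatrick inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the twisted bigger conjugate functions for which the generalized strong Fitzpatrick inequality of Elias and Martínez-Legaz holds for all maximal monotone operators of type (NI). The Banach space is arbitrary; if it is not reflexive, the twisted bigger conjugate property is required on the bidual. For each such function, either the inequality holds with the constant 1 in place of 1/2, and this constant is optimal, or it fails with every positive constant. A geometric condition decides between the two cases. For operators of type (NI) we also obtain regularized forms of the inequality that need no interiority assumption, and we sharpen a comparison between gap functions.

**Keywords:** Strong Fitzpatrick inequality; twisted bigger conjugate functions; operators of type (NI); nonreflexive Banach spaces; gap functions

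## 1 Introduction

This note determines which functions can replace the squared norm in the strong Fitzpatrick inequality. Let $T:X\rightrightarrows X^*$ be maximal monotone, with Fitzpatrick function $F_T$. Elias and Martínez-Legaz [5, Theorem 5] proved that

$$F_T(x,x^*)-\langle x,x^*\rangle\ \ge\ \kappa\inf_{(w,w^*)\in \operatorname{gph}T} g(w-x,w^*-x^*)\tag{1}$$

holds with $\kappa=\frac12$ when $X$ is reflexive, $g$ is a twisted bigger conjugate (TBC) function, and either $F_T$ or $g$ is finite everywhere. The choice $g=\frac12\|\cdot\|^2$ gives the inequality of Voisei and Zălinescu [10, Theorem 4]. For this choice, the sharp value $\kappa=1$ was obtained by Combettes and Mayrand [4] in reflexive spaces, following work of Carlier [3] and of Burachik and Martínez-Legaz [2]. Yang [11] extended it to operators of type (NI) in arbitrary Banach spaces.

We consider operators of type (NI) in an arbitrary Banach space, and functions $g$ that may be infinite and need not be continuous at any point. Our main result, Theorem 11, gives a necessary and sufficient condition on $g$ for (1) to hold for all these operators. When the condition holds, the best constant is $\kappa=1$. When it fails, the left side of (1) can be arbitrarily small while the right side is $+\infty$. For $g(x,x^*)=f(x)+f^*(-x^*)$, the condition says that $f$ and $f^*$ are finite near the origin. In general it does not force $g$ to be finite near the origin. In nonreflexive spaces, Theorem 11 assumes a bidual form of the TBC property, which all the examples just mentioned have. In reflexive spaces it covers all TBC functions and all maximal monotone operators.

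We do not claim the idea behind the factor 2: as in [3], one evaluates the supremum defining $F_T$ at a suitable point of the graph. The use of Fenchel duality to locate such a point, exactly or approximately, is also known; see [5, 7, 8, 9]. The new steps are a passage from approximate to exact points of the graph that uses neither reflexivity nor continuity of $g$, and the proof of necessity.

Section 2 collects notation and known results. Section 3 proves inequalities for a given pair $(T,g)$, which contain [5, Theorem 5]. Section 4 gives the characterization, and Section 5 applies it to gap functions.

## 2 Preliminaries

Let $X\ne\{0\}$ be a real Banach space, and equip $Z:=X\times X^*$ with the norm $\|(x,x^*)\|:=(\|x\|^2+\|x^*\|^2)^{1/2}$. For $\zeta=(x^{**},x^*)$ and $\eta=(y^{**},y^*)$ in $X^{**}\times X^*$, set

$$\zeta\cdot\eta:=\langle y^*,x^{**}\rangle+\langle x^*,y^{**}\rangle,\qquad c(\zeta):=\langle x^*,x^{**}\rangle=\tfrac12\,\zeta\cdot\zeta .$$

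This product identifies $Z^*$ with $X^{**}\times X^*$, and $Z$ is then isometrically contained in $Z^*$. We have $|\zeta\cdot\eta|\le\|\zeta\|\|\eta\|$ and $c(\zeta)-c(\eta)=\frac12(\zeta-\eta)\cdot(\zeta+\eta)$. In particular, $c$ is uniformly continuous on bounded sets. For a proper lsc convex function $h$ on $Z$ and $\zeta\in Z^*$, put

$$h^*(\zeta):=\sup_{z\in Z}\{z\cdot\zeta-h(z)\},\qquad h^{**}(\zeta):=\sup_{\eta\in Z^*}\{\zeta\cdot\eta-h^*(\eta)\}.$$

Then $h^*$ is proper and $h^{**}=h$ on $Z$.

The Fitzpatrick and Haraux functions of a maximal monotone operator $T$ are

$$F_T(z):=\sup_{w\in\operatorname{gph}T}\{z\cdot w-c(w)\},\qquad H_T(z):=F_T(z)-c(z)=-\inf_{w\in\operatorname{gph}T}c(w-z).$$

The function $H_T$ is nonnegative and vanishes exactly on the closed set $\operatorname{gph}T$. We say that $T$ is *of type (NI)* if it is maximal monotone and

$$\inf_{w\in\operatorname{gph}T}c(w-\zeta)\le0\quad\text{for all }\zeta\in Z^*.$$

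Translations and positive dilations of the graph preserve this property. In a reflexive space, every maximal monotone operator has it.

**Theorem 1** ([6, Theorem 1.2], [10, Proposition 2, Theorems 4 and 8, Corollary 9]) *Let $h$ be a proper lsc convex function on $Z$ with $h\ge c$ on $Z$ and $h^*\ge c$ on $Z^*$. Then $\{z\in Z: h(z)=c(z)\}$ is the graph of an operator $S$ of type (NI), $F_S\le h$, and*

$$\operatorname{dist}(z,\operatorname{gph}S)\le2\sqrt{h(z)-c(z)}\quad\text{for all }z\in Z.$$

*Conversely, if $T$ is of type (NI), then $h=F_T$ satisfies these hypotheses.*

Taking $h(x,x^*)=f(x)+f^*(x^*)$ shows that $\partial f$ is of type (NI) for every proper lsc convex $f$.

We also use two standard facts about convex functions on a Banach space. If $\varphi$ is proper and convex and $\Phi$ is finite, convex and continuous, then

$$\inf(\varphi+\Phi)=\sup_\xi\{-\varphi^*(\xi)-\Phi^*(-\xi)\}$$

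(Fenchel duality). Also, a proper lsc convex function is bounded above near each point of the algebraic interior of its domain.

## 3 A general inequality

A proper lsc convex function $g$ on $Z$ is a *TBC function* [9, Definition 19.14] if $-c(z)\le g(z)\le g^*(-z)$ for all $z\in Z$.

**Definition 2** Let $g$ be a proper lsc convex function with $g\ge-c$ on $Z$. We call $g$ a *bidual TBC function* if $g^{**}(\zeta)\le g^*(-\zeta)$ for all $\zeta\in Z^*$. We call $g$ *admissible* if $g^*\ge-c$ on $Z^*$.

Every bidual TBC function is a TBC function, and the converse holds when $X$ is reflexive. Every bidual TBC function is admissible, because

$$2g^*(-\zeta)\ge g^{**}(\zeta)+g^*(-\zeta)\ge-2c(\zeta).$$

**Example 3** Let $f$ be proper, lsc and convex on $X$, and let $g(x,x^*):=f(x)+f^*(-x^*)$. For $\zeta=(x^{**},x^*)$, both $g^{**}(\zeta)$ and $g^*(-\zeta)$ equal $f^{**}(x^{**})+f^*(-x^*)$. Hence $g$ is a bidual TBC function.

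For an admissible $g$, define

$$M_g:=\{m\in Z: g(m)=-c(m)\},\qquad \hat g(\zeta):=\sup_{m\in M_g}\{-\zeta\cdot m-g(m)\}\quad(\zeta\in Z^*),$$

$$D_g:=\{z\in Z:\hat g(z)<+\infty\}.$$

Let $\rho(x,x^*):=(x,-x^*)$. Theorem 1 applies to $g\circ\rho$. Thus $\rho M_g$ is the graph of an operator $S$ of type (NI), and $\hat g=F_S\circ\rho$ on $Z$. Consequently,

$$\hat g(\zeta)+c(\zeta)=\sup_{m\in M_g}c(m-\zeta)\ge0\quad\text{for all }\zeta\in Z^*,\tag{2}$$

$$\hat g(z)\le g(z),\qquad \operatorname{dist}(z,M_g)\le2\sqrt{g(z)+c(z)}\quad\text{for all }z\in Z.\tag{3}$$

In particular, $D_g$ is a convex set containing $\operatorname{dom}g$. We write

$$I_{T,g}(z):=\inf_{w\in\operatorname{gph}T}g(w-z),\qquad \Delta_{T,g}:=\operatorname{dom}F_T-D_g .$$

**Lemma 4** *Let $T$ be of type (NI), let $g$ be admissible, and let $\lambda,\varepsilon>0$. There exist $w\in\operatorname{gph}T$ and $m\in M_g$ such that*

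$$c(w)-c(m)+\frac1{2\lambda}\|w-m\|^2+\frac\lambda2\Big\|\frac{w+m}2\Big\|^2\le\varepsilon .$$

**Proof.** For $\xi,\eta\in Z^*$, let $\Phi(\xi,\eta):=\frac1{2\lambda}\|\xi-\eta\|^2+\frac\lambda2\|\frac{\xi+\eta}2\|^2$. Then $\Phi(\xi,\eta)\ge|c(\xi)-c(\eta)|$. The change of variables $e=p-q$, $y=\frac12(p+q)$ gives

$$\sup_{p,q\in Z}\{-p\cdot\xi+q\cdot\eta-\Phi(p,q)\}=\Phi(\xi,\eta).$$

Put $\Theta(p,q):=F_T(p)+g(q)+\Phi(p,q)$ on $Z\times Z$. By Fenchel duality, Theorem 1 and admissibility,

$$\inf\Theta=\sup_{\xi,\eta\in Z^*}\{-F_T^*(\xi)-g^*(-\eta)-\Phi(\xi,\eta)\}\le0 .$$

On the other hand,

$$\Theta(p,q)=[F_T(p)-c(p)]+[g(q)+c(q)]+[c(p)-c(q)+\Phi(p,q)],$$

and the three brackets are nonnegative. Hence all three tend to $0$ along a minimizing sequence $(p_k,q_k)$. This sequence is bounded, since $\Phi$ grows quadratically and $F_T$ and $g$ have continuous affine minorants.

By Theorem 1 and (3), there are $w_k\in\operatorname{gph}T$ and $m_k\in M_g$ with $w_k-p_k\to0$ and $m_k-q_k\to0$. The third bracket is uniformly continuous on bounded sets, so its value at $(w_k,m_k)$ tends to $0$. ∎

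**Lemma 5** *Let $T$ be of type (NI), let $g$ be admissible, let $s\in Z$, and let $\tau_n\in[0,\frac12]$ tend to $0$. There are $w_n\in Z$ and $m_n\in M_g$ such that*

$$(1-\tau_n)w_n+\tau_ns\in\operatorname{gph}T,\qquad g(m_n)\le-c(w_n)+\tfrac1n,$$

*and the following hold.*

*(a) If $0\in\operatorname{cl}\Delta_{T,g}$, then $w_n-m_n\to0$.*

*(b) If $0\in\operatorname{int}\Delta_{T,g}$, then $(w_n)$ and $(m_n)$ are bounded, and $\|w_n-m_n\|=O(n^{-1/2})$.*

**Proof.** Let $T_n$ have graph $(\operatorname{gph}T-\tau_ns)/(1-\tau_n)$. Apply Lemma 4 to $T_n$ with $\lambda=\varepsilon=1/n$, obtaining $w_n$ and $m_n$. With $e_n:=w_n-m_n$ and $y_n:=\frac12(w_n+m_n)$, we have

$$c(w_n)+g(m_n)+\frac n2\|e_n\|^2+\frac1{2n}\|y_n\|^2\le\frac1n .\tag{4}$$

It remains to prove (a) and (b).

Fix $p\in\operatorname{dom}F_T$ and $q\in D_g$, and put $p_n:=(p-\tau_ns)/(1-\tau_n)$. Then $\|p_n-p\|\le2\tau_n\|p-s\|$ and $H_{T_n}(p_n)=H_T(p)/(1-\tau_n)^2$, so $F_{T_n}(p_n)$ is bounded. The definitions of $F_{T_n}$ and $\hat g$ give

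$$\begin{aligned}c(w_n)+g(m_n)&\ge w_n\cdot p_n-m_n\cdot q-F_{T_n}(p_n)-\hat g(q)\\&=y_n\cdot(p_n-q)+\tfrac12e_n\cdot(p_n+q)-F_{T_n}(p_n)-\hat g(q).\end{aligned}$$

Moreover, $\frac12|e_n\cdot(p_n+q)|\le\frac n4\|e_n\|^2+\frac1{4n}\|p_n+q\|^2$. Thus (4) yields a constant $C=C(p,q)$ such that

$$y_n\cdot(p_n-q)+\frac n4\|e_n\|^2+\frac1{2n}\|y_n\|^2\le C\quad\text{for all }n.\tag{5}$$

The first and third terms in (5) add up to at least $-\frac n2\|p_n-q\|^2$. Hence $\limsup\|e_n\|\le\sqrt2\,\|p-q\|$, which proves (a).

Inequality (5) also gives $y_n\cdot(p-q)\le C+2\tau_n\|p-s\|\|y_n\|$. Therefore the functionals $y_n/(1+\tau_n\|y_n\|)$ are bounded above at each point of $\Delta_{T,g}$. If $0\in\operatorname{int}\Delta_{T,g}$, they are bounded in norm, by the uniform boundedness principle. Since $\tau_n\to0$, it follows that $(y_n)$ is bounded. Then (5) shows that $n\|e_n\|^2$ is bounded, which proves (b). ∎

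The next lemma replaces weak compactness. Its proof is a successive approximation of the kind used in the open mapping theorem.

**Lemma 6** *Let $g$ be admissible and let $s\in\operatorname{dom}g\cap\operatorname{int}D_g$. There are $r>0$ and $\Gamma\in\mathbb R$ with the following property. If $T$ is of type (NI), $m\in M_g$, $0<\tau<1$ and*

$$\operatorname{dist}\big((1-\tau)m+\tau s,\operatorname{gph}T\big)<r\tau/2,$$

*then $g(b)\le(1-\tau)g(m)+\tau\Gamma$ for some $b\in\operatorname{gph}T$.*

**Proof.** Choose $r>0$ and $C$ such that $\hat g(q)+c(q)\le C$ whenever $\|q-s\|\le2r$. Put $R:=\|s\|+r+(C+1+r^2/2)/r$.

We first show that if $T'$ is of type (NI) and $\operatorname{dist}(s,\operatorname{gph}T')<r$, then there is $u\in M_g$ with

$$\|u\|\le R,\qquad \operatorname{dist}(u,\operatorname{gph}T')<r/2.\tag{6}$$

Take $a\in\operatorname{gph}T'$ with $\|a-s\|<r$. Since $a\in\operatorname{dom}F_{T'}\cap\operatorname{int}D_g$, we have $0\in\operatorname{int}\Delta_{T',g}$. Lemma 5, with $\tau_n=0$, gives bounded sequences $w_n\in\operatorname{gph}T'$ and $m_n\in M_g$ with $w_n-m_n\to0$. By monotonicity, $c(w_n-a)\ge0$, so $c(m_n-a)\ge-1$ for large $n$. For such $n$ and for $\|v\|\le r$, (2) gives

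$$C\ge c(m_n-a-v)\ge-1-v\cdot(m_n-a)-r^2/2 .$$

Taking the supremum over $v$, we get $r\|m_n-a\|\le C+1+r^2/2$. Thus $u=m_n$ satisfies (6) when $n$ is large.

Now let $t_k:=2^{-k}\tau$ and $b_0:=(1-\tau)m+\tau s$. Suppose that $\operatorname{dist}(b_{k-1},\operatorname{gph}T)<rt_k$, which holds for $k=1$. Apply (6) to the operator with graph

$$s+t_k^{-1}(\operatorname{gph}T-b_{k-1}).$$

We obtain $u_k\in M_g$ with $\|u_k\|\le R$ such that $b_k:=b_{k-1}+t_k(u_k-s)$ satisfies $\operatorname{dist}(b_k,\operatorname{gph}T)<rt_{k+1}$. By induction,

$$b_k=(1-\tau)m+\sum_{j=1}^kt_ju_j+t_ks,$$

which is a convex combination. Since $g(u_j)=-c(u_j)\le R^2/2$, it follows that

$$g(b_k)\le(1-\tau)g(m)+\tau\Gamma,\qquad \Gamma:=\max\{R^2/2,\,g(s)\}.$$

The sequence $(b_k)$ converges in norm, and its limit $b$ belongs to the closed set $\operatorname{gph}T$. Lower semicontinuity of $g$ completes the proof. ∎

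**Theorem 7** *Let $T$ be of type (NI), let $g$ be admissible, and let $z\in Z$.*

*(a) For every $\lambda>0$,*

$$H_T(z)\ge\inf_{z'\in Z}\Big\{I_{T,g}(z')+\frac1{2\lambda}\|z'-z\|^2\Big\}.$$

*(b) Let $\bar I_{T,g}$ be the lower semicontinuous hull of $I_{T,g}$. If $z\in\operatorname{cl}\Delta_{T,g}$, then $H_T(z)\ge\bar I_{T,g}(z)$. Otherwise $\bar I_{T,g}(z)=+\infty$. In particular, $H_T\ge\bar I_{T,g}$ on all of $Z$ if $g$ is nonnegative or $g(0)<+\infty$.*

*(c) Let $z\in\operatorname{int}\Delta_{T,g}$. If $X$ is reflexive or $\operatorname{dom}g\cap\operatorname{int}D_g\ne\emptyset$, then*

$$H_T(z)\ge I_{T,g}(z).$$

*In the reflexive case, some $w\in\operatorname{gph}T$ satisfies $g(w-z)\le H_T(z)$.*

**Proof.** Translating the graph of $T$, we may assume that $z=0$. Then $-c(w)\le H_T(0)$ for all $w\in\operatorname{gph}T$. We also have $I_{T,g}(w-m)\le g(m)$ for $w\in\operatorname{gph}T$ and $m\in M_g$.

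(a) The points given by Lemma 4 satisfy $g(m)+\frac1{2\lambda}\|w-m\|^2\le H_T(0)+\varepsilon$. Take $z'=w-m$ and let $\varepsilon\to0$.

(b) If $0\in\operatorname{cl}\Delta_{T,g}$, then Lemma 5 with $\tau_n=0$ gives $w_n-m_n\to0$ and $I_{T,g}(w_n-m_n)\le H_T(0)+1/n$. The second assertion holds because $I_{T,g}=+\infty$ outside $\operatorname{gph}T-\operatorname{dom}g\subset\Delta_{T,g}$. If $g\ge0$ or $g(0)<+\infty$, then $0\in D_g$. Hence $\operatorname{dom}F_T\subset\Delta_{T,g}$, and the last assertion follows.

(c) Suppose first that $X$ is reflexive, and apply Lemma 5 with $\tau_n=0$. Along a subsequence, $w_n$ and $m_n$ converge weakly to the same point $w$. By weak lower semicontinuity,

$$F_T(w)+g(w)\le\lim\,[c(w_n)-c(m_n)]=0 .$$

Since $F_T(w)\ge c(w)$ and $g(w)\ge-c(w)$, both are equalities. Therefore $w\in\operatorname{gph}T$ and $g(w)=-c(w)\le H_T(0)$.

Suppose now that $s\in\operatorname{dom}g\cap\operatorname{int}D_g$, and let $r,\Gamma$ be as in Lemma 6. Apply Lemma 5 with $\tau_n:=\frac12n^{-1/4}$, and put $a_n:=(1-\tau_n)w_n+\tau_ns\in\operatorname{gph}T$. All these sequences are bounded and $a_n-w_n\to0$, so

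$$\limsup g(m_n)\le\limsup\,(-c(a_n))\le H_T(0).$$

For large $n$,

$$\|(1-\tau_n)m_n+\tau_ns-a_n\|\le\|m_n-w_n\|<r\tau_n/2,$$

because $\|m_n-w_n\|=O(n^{-1/2})$. Lemma 6 then gives $I_{T,g}(0)\le(1-\tau_n)g(m_n)+\tau_n\Gamma$. Letting $n\to\infty$ finishes the proof. ∎

Under either finiteness assumption of [5, Theorem 5], we have $\Delta_{T,g}=Z$. Since $H_T\ge0$, part (c) contains that theorem, including its strict inequality when the infimum is not attained.

**Remark.** The additional hypothesis in (c) cannot be dropped in any nonreflexive space. Let $T:=\partial(\frac12\|\cdot\|^2)$, and let $g$ be as in Example 3 with $f=0$. Then $F_T$ is finite everywhere, so $\Delta_{T,g}=Z$. By James's theorem, some $x^*\in X^*$ does not attain its norm. This $x^*$ is not in the range of $T$, and hence $I_{T,g}(0,x^*)=+\infty$.

## 4 Main result

We now characterize the functions $g$ for which the inequality holds for every operator of type (NI). The relevant condition is the following.

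> **(Q)** The set $D_g$ has nonempty interior, and there is no $d\in Z^*\setminus\{0\}$ such that $c(d)=0$ and $q\cdot d\le0$ for all $q\in D_g$.

Condition (Q) holds whenever $0\in\operatorname{int}D_g$, and so in particular when $g$ is finite near $0$.

**Lemma 8** *Let $g$ be a bidual TBC function. If $d\in Z^*$ is constant on $\operatorname{dom}g$, then $c(d)=0$ and $d$ is constant on $D_g$.*

**Proof.** Let $\gamma$ be the value of $d$ on $\operatorname{dom}g$, and fix $\eta\in\operatorname{dom}g^*$. Then $g^*(\eta+td)=g^*(\eta)+t\gamma$ for all $t\in\mathbb R$. Hence

$$g^{**}(\zeta)\ge\zeta\cdot\eta-g^*(\eta)+t(\zeta\cdot d-\gamma)\quad\text{for all }t\in\mathbb R,$$

so $\zeta\cdot d=\gamma$ whenever $g^{**}(\zeta)<+\infty$. Since $g^{**}(-\eta+td)\le g^*(\eta-td)<+\infty$, we obtain $(-\eta+td)\cdot d=\gamma$ for all $t$. Therefore $c(d)=0$.

For $q\in D_g$ and $t\in\mathbb R$, (2) now gives

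$$\hat g(q)-t\gamma=\hat g(q+td)\ge-c(q+td)=-c(q)-t\,q\cdot d .$$

It follows that $q\cdot d=\gamma$. ∎

The operators that detect a failure of (Q) are built from logarithmic barriers. Let $Y$ be a closed subspace of $X$. Let $K:X\to X^*$ have the form

$$Kx=\langle x,b^*\rangle d^*-\langle x,d^*\rangle b^*\qquad(b^*,d^*\in X^*),\tag{7}$$

where $K=0$ is allowed. Put

$$N:=\{(y,Ky+y^*):y\in Y,\ y^*\in Y^\perp\}.$$

We call $(N,v)$ a *test pair* if $v\in Z\setminus N$ and either $v=(0,a^*)$ for some $a^*\in X^*$, or $K=0$ and $v=(a,0)$ for some $a\in X$.

**Lemma 9** *Let $(N,v)$ be a test pair and let $\varepsilon>0$. There is a proper lsc convex function $f$ such that $T:=\partial f+K$ is of type (NI),*

$$\operatorname{gph}T\subset N+(0,\infty)v,\qquad\text{and}\qquad c=-\varepsilon\ \text{ on }\operatorname{gph}T .$$

*In particular, $H_T(0)=\varepsilon$.*

**Proof.** If $v=(0,a^*)$, then $a^*\notin Y^\perp$. Let $f(x):=-\varepsilon\log(-\langle x,a^*\rangle)$ when $x\in Y$ and $\langle x,a^*\rangle<0$, and let $f:=+\infty$ elsewhere. On the domain of $f$,

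$$\partial f(x)=ta^*+Y^\perp,\qquad t=-\varepsilon/\langle x,a^*\rangle>0 .$$

If $K=0$ and $v=(a,0)$, then $a\notin Y$. Let $f(y+ta):=-\varepsilon\log t$ for $y\in Y$ and $t>0$, and let $f:=+\infty$ elsewhere. Then

$$\partial f(y+ta)=\{x^*\in Y^\perp:\langle a,x^*\rangle=-\varepsilon/t\}.$$

In both cases $f$ is proper, lsc and convex. Since $\langle x,Kx\rangle=0$, the formulas for $\partial f$ give the assertions about $\operatorname{gph}T$.

Formula (7) extends $K$ to $X^{**}$. The map $(x^{**},x^*)\mapsto(x^{**},x^*+Kx^{**})$ is a linear bijection of $Z^*$ that preserves $c$ and maps $Z$ onto $Z$. It takes $\operatorname{gph}\partial f$ to $\operatorname{gph}T$, so $T$ is of type (NI). ∎

**Proposition 10** *If a bidual TBC function $g$ does not satisfy (Q), then some test pair $(N,v)$ satisfies*

$$D_g\cap\big(N+(0,\infty)v\big)=\emptyset .$$

**Proof.** Suppose first that some $d=(d^{**},d^*)\ne0$ has $c(d)=0$ and is nonpositive on $D_g$. It suffices to find a test pair such that $d$ vanishes on $N$ and $v\cdot d>0$.

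- If $d^{**}=0$, take $Y=\{0\}$, $K=0$ and $v=(a,0)$ with $\langle a,d^*\rangle>0$.
- If $d^{**}\ne0$, choose $b^*$ with $\langle b^*,d^{**}\rangle=1$. Take $Y=X$, $K$ as in (7), and $v=(0,b^*)$. Then $\langle Kx,d^{**}\rangle=-\langle x,d^*\rangle$, so $d$ vanishes on $N$, while $v\cdot d=1$.

For the rest of the proof, suppose that no such $d$ exists. Then $\operatorname{int}D_g=\emptyset$.

*Step 1: there is a net $(m_\alpha)$ in $M_g$ such that*

$$\|m_\alpha\|\to\infty,\qquad \frac{g(m_\alpha)}{\|m_\alpha\|}\to0,\qquad \frac{m_\alpha}{\|m_\alpha\|}\to0\ \text{ weak}^*\text{ in }Z^*.\tag{8}$$

Fix $q_0\in D_g$. For $k\ge1$, let

$$A_k:=\{m\in M_g:\ \|m\|\ge k,\ \ g(m)+q_0\cdot m\le\|m\|/k\}.$$

Let $P_k$ be the weak$^*$ closure of $\{m/\|m\|:m\in A_k\}$ in $Z^*$. These sets are weak$^*$ compact and decreasing; put $P:=\bigcap_kP_k$. For $q\in D_g$ and $m\in A_k$, we have $(q-q_0)\cdot m\ge-\hat g(q)-\|m\|/k$. Hence every $d\in P$ satisfies

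$$(q-q_0)\cdot d\ge0\quad\text{for all }q\in D_g.\tag{9}$$

We claim that $0\in P$. Suppose otherwise. We first find $v_0\in Z$ such that $v_0\cdot d>1$ on $P$. This is trivial if $P$ is empty. If it is not, compactness allows us to cover $P$ by finitely many nonempty sets

$$Q_i:=\{d\in Z^*:\ \|d\|\le1,\ v_i\cdot d\ge1,\ d\text{ satisfies (9)}\},\qquad v_i\in Z .$$

Each $Q_i$ is convex and weak$^*$ compact, so the convex hull of their union is weak$^*$ compact.

If this hull contained $0$, we could write $0=\sum\lambda_id_i$ as a convex combination with $d_i\in Q_i$. By (9), any $d_i$ with $\lambda_i>0$ would be constant on $D_g$. Lemma 8 would give $c(d_i)=0$, and one of the nonzero functionals $\pm d_i$ would be nonpositive on $D_g$. We have excluded this. So the hull does not contain $0$, and separation provides $v_0$.

By compactness, $v_0\cdot d>1$ on $P_k$ for some $k$. Choose $t>0$ with $t\|v_0\|\le1/(2k)$, and put $\delta:=\min\{t,1/(2k)\}$. Consider

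$$g(m)+(q_0+tv_0)\cdot m-\delta\|m\|,\qquad m\in M_g .$$

This expression is at least $-\hat g(q_0)$ on $A_k$. It is nonnegative when $m\notin A_k$ and $\|m\|\ge k$, and it is bounded when $\|m\|<k$. Thus it is bounded below on $M_g$. It follows that $\hat g$ is bounded above on the ball of radius $\delta$ about $q_0+tv_0$, contradicting $\operatorname{int}D_g=\emptyset$. This proves the claim.

For each $k$ and each weak$^*$ neighborhood $V$ of $0$, we can therefore choose $m\in A_k$ with $m/\|m\|\in V$. Since $-\hat g(q_0)\le g(m)+q_0\cdot m\le\|m\|/k$, the resulting net satisfies (8).

*Step 2: there are a closed subspace $Y\subset X$ and points $m_k=\|m_k\|(u_k,u_k^*)\in M_g$ such that*

$$\|m_k\|\to\infty,\qquad \frac{g(m_k)}{\|m_k\|}\to0,\qquad \operatorname{dist}(u_k,Y)\to0,\qquad \|u_k^*|_Y\|\to0.\tag{10}$$

Write $m_\alpha=\|m_\alpha\|(u_\alpha,u_\alpha^*)$. By (8), $u_\alpha\to0$ weakly, $u^*_\alpha\to0$ weak$^*$, and

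$$\langle u_\alpha,u^*_\alpha\rangle=-g(m_\alpha)/\|m_\alpha\|^2\to0 .$$

If $\liminf\|u_\alpha\|=0$, take $Y=\{0\}$ and select suitable terms of the net.

Otherwise, we may assume that $\|u_\alpha\|\ge\theta>0$, and we use Mazur's method of selecting a basic sequence. Given a finite-dimensional subspace $E\subset X$ and $\sigma>0$, we eventually have

$$\|y\|\le(1+\sigma)\|y+tu_\alpha\|\quad\text{for all }y\in E,\ t\in\mathbb R .$$

Indeed, it suffices to consider $\|y\|=1$ and $|t|\le2/\theta$. For these, apply norming functionals of the points of a sufficiently fine finite net in the unit sphere of $E$.

We can therefore select terms $m_k$ inductively so that $\|m_k\|\ge k$, $|g(m_k)|\le\|m_k\|/k$, the sequence $(u_k)$ is basic with basis constant at most $2$, and

$$|\langle u_j,u_k^*\rangle|+|\langle u_k,u_j^*\rangle|\le2^{-k}\quad\text{for }j\le k .$$

Let $Y$ be the closed span of the $u_k$. The coefficients of any $y\in Y$ are bounded by $4\|y\|/\theta$, so

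$$\|u_k^*|_Y\|\le\frac4\theta\sum_{j}|\langle u_j,u_k^*\rangle|\le\frac4\theta(k+1)2^{-k}.$$

This proves (10).

*Step 3: construction of the test pair.* Take $K=0$, so that $N=Y\times Y^\perp$. By (10), there are numbers $\beta_k\ge1$ with $\beta_k/\|m_k\|\to0$ such that

$$|g(m_k)|\le\beta_k,\qquad |z\cdot m_k|\le\beta_k\|z\|\quad\text{for all }z\in N .$$

The sequence $(m_k/\beta_k)$ is unbounded in $Z^*$. By the uniform boundedness principle, it is unbounded at some $v\in Z$. Passing to one component of $v$ and changing its sign if necessary, we may assume that $v=(a,0)$ or $v=(0,a^*)$, and that

$$\sup_k\,(-v\cdot m_k)/\beta_k=+\infty .$$

Then $v\notin N$, so $(N,v)$ is a test pair. For $z\in N$ and $t>0$,

$$\hat g(z+tv)\ge\sup_k\ \beta_k\Big(t\,\frac{-v\cdot m_k}{\beta_k}-\|z\|-1\Big)=+\infty .\qquad∎$$

**Theorem 11** *Let $X$ be a nonzero real Banach space and let $g$ be a bidual TBC function on $X\times X^*$ (any TBC function, if $X$ is reflexive). The following are equivalent.*

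*(i) For every $T$ of type (NI) and every $(x,x^*)\in X\times X^*$,*

$$F_T(x,x^*)-\langle x,x^*\rangle\ \ge\ \inf_{(w,w^*)\in\operatorname{gph}T}g(w-x,w^*-x^*).$$

*(ii) There is $\kappa>0$ such that (1) holds for every $T$ of type (NI) and every $(x,x^*)$.*

*(iii) The function $g$ satisfies (Q).*

*Moreover, let $\varepsilon>0$. If these conditions hold, some subdifferential $T$ satisfies $H_T(0)=I_{T,g}(0)=\varepsilon$, so the constant $1$ in (i) is optimal for $g$. If they fail, some operator $T=\partial f+K$ of type (NI), with $K$ skew and of rank at most two, satisfies $H_T(0)=\varepsilon$ and $I_{T,g}(0)=+\infty$.*

**Proof.** Clearly (i) implies (ii). Suppose that (iii) fails. Proposition 10 and Lemma 9 give an operator $T=\partial f+K$ of type (NI) with $H_T(0)=\varepsilon$ whose graph does not meet $D_g$. Since $\operatorname{dom}g\subset D_g$, we have $I_{T,g}(0)=+\infty$. This proves the last assertion and shows that (ii) implies (iii).

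Assume (iii), and let $T$ be of type (NI). The inequality in (i) is trivial outside $\operatorname{dom}F_T$. After a translation, it is therefore enough to prove it at $0$ when $0\in\operatorname{dom}F_T$. We verify the hypotheses of Theorem 7(c).

The convex set $\Delta_{T,g}$ has nonempty interior. If $0\notin\operatorname{int}\Delta_{T,g}$, there is $d\in Z^*\setminus\{0\}$ such that

$$q\cdot d\le p\cdot d\quad\text{for all }q\in D_g,\ p\in\operatorname{dom}F_T .$$

Thus $d\le0$ on $D_g$, and $d$ has a finite lower bound $\gamma$ on $\operatorname{dom}F_T$. For $\eta\in\operatorname{dom}g^*$, $\xi\in\operatorname{dom}F_T^*$ and $t\ge0$, it follows that

$$-c(\eta+td)\le g^*(\eta+td)\le g^*(\eta),\qquad c(\xi-td)\le F_T^*(\xi-td)\le F_T^*(\xi)-t\gamma .$$

Dividing by $t^2$ and letting $t\to\infty$, we get both $c(d)\ge0$ and $c(d)\le0$. This contradicts (Q). Hence $0\in\operatorname{int}\Delta_{T,g}$.

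If $\operatorname{dom}g\cap\operatorname{int}D_g$ were empty, there would be $d\ne0$ and $\gamma\in\mathbb R$ with $d\le\gamma$ on $D_g$ and $d\ge\gamma$ on $\operatorname{dom}g$. As $\operatorname{dom}g\subset D_g$, the functional $d$ would be constant on $\operatorname{dom}g$. By Lemma 8 it would be constant on $D_g$, which is impossible because $D_g$ has interior points. So Theorem 7(c) applies and gives (i).

Finally, assume (i), and apply Lemma 9 with $Y=X$, $K=0$ and $v=(0,a^*)\neq0$. On the graph of the resulting subdifferential $T$ we have $g\ge-c=\varepsilon$. Therefore $\varepsilon\le I_{T,g}(0)\le H_T(0)=\varepsilon$. ∎

For the functions of Example 3, the criterion takes a familiar form. The following result replaces the hypothesis $\operatorname{dom}f=X$, $\operatorname{dom}f^*=X^*$ of [5, Corollary 6] by a necessary and sufficient one.

**Corollary 12** *Let $f$ be a proper lsc convex function on $X$. The inequality*

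$$F_T(x,x^*)-\langle x,x^*\rangle\ge\inf_{(w,w^*)\in\operatorname{gph}T}\{f(w-x)+f^*(x^*-w^*)\}$$

*holds for all $T$ of type (NI) and all $(x,x^*)$ if and only if $0\in\operatorname{int}\operatorname{dom}f$ and $0\in\operatorname{int}\operatorname{dom}f^*$.*

**Proof.** The two interiority conditions make the function $g$ of Example 3 finite near $0$. They therefore imply (Q).

Conversely, if the inequality always holds, then the graph of each operator in Lemma 9 meets $\operatorname{dom}g$. Use the test pairs $(\{0\}\times X^*,(a,0))$ and $(X\times\{0\},(0,a^*))$. They show that $\operatorname{dom}f$ contains a positive multiple of each $a\ne0$, and that $\operatorname{dom}f^*$ contains a negative multiple of each $a^*\ne0$. Both convex sets are thus absorbing, and so both are neighborhoods of $0$. ∎

Taking $f=\frac1{2\gamma}\|\cdot\|^2$ with $\gamma>0$ recovers [11, Theorem 3.1].

**Corollary 13** *Let $X$ be finite-dimensional and let $g$ be a TBC function. Then $H_T\ge I_{T,g}$ for all maximal monotone $T$ if and only if $0\in\operatorname{int}D_g$.*

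**Proof.** By Theorem 11, we need only show that (Q) fails if $0\notin\operatorname{int}D_g$. In that case, $g-\delta\|\cdot\|$ is unbounded below on $M_g$ for every $\delta>0$. So there are $m_k\in M_g$ with $\|m_k\|\ge k$ and $g(m_k)\le\|m_k\|/k$. Let $d$ be a cluster point of $-m_k/\|m_k\|$; then $\|d\|=1$. For every $q\in D_g$,

$$-q\cdot m_k-\hat g(q)\le g(m_k)\le\|m_k\|/k .$$

Dividing by $\|m_k\|$ gives $q\cdot d\le0$. Dividing by $\|m_k\|^2$ gives $c(d)=0$. ∎

This simpler criterion is not necessary in infinite dimensions, even in Hilbert space.

**Example 14** Let $X=X^*=\ell^2$. For $z=(x,x^*)$, put $z_\pm:=\frac12(x\pm x^*)$, so that $c(z)=\|z_+\|^2-\|z_-\|^2$. Fix a unit vector $a$, and let $B$ be the diagonal operator with entries $b_j:=\sqrt{j/(j+1)}$, $j\ge1$. The map $y\mapsto\|By\|a$ is nonexpansive and everywhere defined. By Minty's theorem, $\{w:w_-=\|Bw_+\|a\}$ is the graph of a maximal monotone operator $S$.

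Let $g:=F_S\circ\rho$. Since $c\le F_S\le F_S^*$, this is a TBC function, and $\hat g=g$. With $\sigma:=\langle z_+,a\rangle$,

$$g(z)=\sup_{y\in\ell^2}\Big\{-2\sigma\|By\|+2\langle z_-,y\rangle-\sum_j\frac{y_j^2}{j+1}\Big\}.$$

In particular, $g\ge0=g(0)$.

If $\sigma>0$, write $z_-$ as a finitely supported vector plus a vector of norm at most $\sigma/\sqrt2$. Since $\|By\|\ge\|y\|/\sqrt2$, we see that $g(z)<+\infty$. If $\sigma<0$, positive multiples of the $j$th unit vector give

$$g(z)\ge(j+1)\big(|\sigma|b_j+(z_-)_j\big)^2$$

for all large $j$, so $g(z)=+\infty$.

Thus $\{\sigma>0\}\subset D_g\subset\{\sigma\ge0\}$, and $0$ is a boundary point of $D_g$. The only nonzero $d$ that are nonpositive on $D_g$ have $d_-=0$ and $d_+=-ta$ with $t>0$. They satisfy $c(d)=t^2>0$, so (Q) holds. Hence $H_T\ge I_{T,g}$ for every maximal monotone $T$, although $g$ is infinite at points arbitrarily close to the origin.

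## 5 An application to gap functions

For the inclusion $0\in T(x)$, Borwein and Dutta [1] studied the gap function $G_T(x):=F_T(x,0)$. Elias and Martínez-Legaz [5] introduced

$$G_{T,g}(x):=\tfrac12I_{T,g}(x,0).$$

They proved that it is a gap function when $g$ is a nonnegative TBC function that is Tykhonov well-posed, meaning that $g$ has a unique minimizer to which all minimizing sequences converge. Their comparison $G_T\ge G_{T,g}$ [5, Proposition 9] assumes reflexivity and one of the two finiteness conditions. For well-posed $g$, the finiteness conditions turn out to be unnecessary.

**Corollary 15** *Let $T$ be of type (NI), and let $g$ be a nonnegative, Tykhonov well-posed, bidual TBC function. Then $G_T\ge2G_{T,g}$ on $X$. For each such $g$, the factor $2$ is optimal.*

**Proof.** We have $0\le g(0)\le g^*(0)=-\inf g\le0$, so $0$ is the minimizer of $g$. By well-posedness, there is $\alpha>0$ such that $g\ge\alpha$ on the unit sphere. Convexity and nonnegativity then give $g(z)\ge\alpha\|z\|-\alpha$ for all $z\in Z$. Consequently,

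$$g(z)\le g^*(-z)\le\alpha\quad\text{whenever }\|z\|\le\alpha .$$

Thus (Q) holds. Since $G_T(x)=H_T(x,0)$, both assertions follow from Theorem 11. ∎
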